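\documentclass{article}
\usepackage[vmargin=20mm,hmargin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb R}\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cW}{\mathcal W}\newcommand{\cB}{\mathcal B}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bI}{\mathbf I}\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSig}{\boldsymbol\Sigma}\newcommand{\bPi}{\boldsymbol\Pi}
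\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf 0}

\title{How Many Deterministic Gradient Runs Are Needed\\ to Avoid Saddle Points?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioning gradient descent, for instance by Laplacian smoothing, moves the set of starting points that are attracted to a saddle point. We ask how many schedules of positive definite preconditioners must be fixed in advance so that, for every quadratic saddle and every common non-critical starting point, at least one run escapes. For Hessians on $\R^n$ with bounded norm and an eigenvalue at most $-\gamma<0$, we show that the answer is exactly the topological complexity of the real projective space $\RP^{n-1}$. This is $n$ for $n=2,4,8$, and otherwise it is one more than the least dimension of a Euclidean space in which $\RP^{n-1}$ immerses. For preconditioners that are constant in time, the answer is instead the least number of positive semidefinite measurements for phase retrieval, which is strictly larger for infinitely many $n$. We also give $2n-1$ explicit Laplacian smoothing schedules that work for all strict quadratic saddles, and we correct a dimension formula of Kreusser, Osher and Wang.
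\end{abstract}

\section{Introduction}

Fitting a machine learning model usually means minimizing a nonconvex loss $f\colon\R^n\to\R$ by gradient descent (GD) or by a preconditioned variant
\begin{equation}\label{eq:scheme}
\bx^{k+1}=\bx^k-\eta\bP_k\nabla f(\bx^k),
\end{equation}
where the matrices $\bP_k$ are symmetric and positive definite. Such an iteration can end at a saddle point. The starting points for which this happens form the \emph{attraction region}.

For strict saddle points, those with a negative Hessian eigenvalue, the attraction region of GD and of many related methods has measure zero \cite{Lee}. This has been extended to time-dependent step sizes \cite{PPW}, most recently through a center-stable set theorem for non-autonomous systems with a common invariant splitting \cite{MB}. These results give no guarantee for a prescribed starting point. Such guarantees have been obtained from added noise \cite{Jin}, from random coordinates and step sizes \cite{CLL}, or from curvature information \cite{NP}.

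Kreusser, Osher and Wang \cite{KOW} proposed a deterministic approach based on Laplacian smoothing gradient descent (LSGD) \cite{LSGD}, in which $\bP_k=(\bI-\sigma\bL)^{-1}$ and $\bL$ is the periodic discrete Laplacian. They observed that, for $f=\frac12(x_1^2-x_2^2)$, the attraction regions of two values of $\sigma$ are lines meeting only at the saddle point. This led them to let $\sigma$ depend on $k$. We will see that a single schedule cannot lower the dimension of the attraction region. Their observation, however, concerns the \emph{intersection} of several regions, and it raises a different question:
\begin{quote}
\emph{How many schedules, chosen without knowing $f$, are needed so that their attraction regions have only critical points in common?}
\end{quote}
We are not aware of earlier work on this question. Since an attraction region can be a hyperplane, at least $n$ schedules are needed. The true number turns out to be about $2n$.

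\subsection{Our Contribution}

Throughout, $n\ge2$ and $\eta,\gamma\in(0,1)$ are fixed. We consider $f_\bB(\bx)=\frac12\bx^T\bB\bx$ for $\bB$ in the usual class of $\gamma$-strict saddles,
\[
\cB_\gamma=\{\bB=\bB^T\colon\|\bB\|\le1,\ \lambda_{\min}(\bB)\le-\gamma\}.
\]
Zero eigenvalues and any positive number of negative eigenvalues are allowed.

\paragraph{The exact number of runs}
Let $\tau(n)=n$ for $n=2,4,8$, and for all other $n$ let
\begin{equation}\label{eq:tau}
\tau(n)=1+\min\{l\colon \RP^{n-1}\text{ has a smooth immersion in }\R^l\}.
\end{equation}
By a theorem of Farber, Tabachnikov and Yuzvinsky \cite{FTY}, this is the topological complexity of $\RP^{n-1}$, the number of continuous rules needed to plan the rotation of a line in $\R^n$. We prove that exactly $\tau(n)$ schedules are needed for $\cB_\gamma$, whatever $\eta$ and $\gamma$ are (Theorem~\ref{th:main}). Counting gradient runs is therefore equivalent to the immersion problem for real projective spaces. The lower bound holds for all continuous descent methods that are odd in the starting point. The upper bound extends locally to $C^2$ functions.

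\paragraph{What time dependence gains}
If each run must keep one preconditioner, the exact number is $p_+(n)$, the least number of positive semidefinite quadratic forms whose values determine every vector up to sign (Theorem~\ref{th:constant}). Such forms embed $\RP^{n-1}$, whereas time-dependent schedules only need to immerse it. Time dependence thus gives a real advantage, as the authors of \cite{KOW} expected. For example, in $\R^4$ it lowers the number of runs from six to four.

\paragraph{Laplacian smoothing}
The space of dimension $\lfloor(n-1)/2\rfloor$ found in \cite{KOW} is the intersection of the attraction regions of all periodic smoothing schedules (Theorem~\ref{th:periodic}). After a change of boundary conditions, $2n-1$ explicit runs, each with one smoothing step, handle every strict quadratic saddle (Theorem~\ref{th:halfline}). This is optimal up to an additive $O(\log n)$.

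\subsection{Notation}
Matrices and vectors are set in bold, and $\|\cdot\|$ is the spectral or Euclidean norm. We write $\mathcal S$ for the space of symmetric $n\times n$ matrices, $\preceq$ for its semidefinite order, and $\mathcal D=\{\bSig\in\mathcal S\colon\bSig\succeq0,\ \tr\bSig=1\}$. Commutators are denoted by $\ad_\bX\bY=\bX\bY-\bY\bX$.

\subsection{Organization}
Section~\ref{sec:alg} describes the algorithm and the attraction region of one schedule. Section~\ref{sec:main} proves the main theorem, and section~\ref{sec:constant} treats constant preconditioners. Section~\ref{sec:examples} works out two examples with Laplacian smoothing.

\section{Algorithm}\label{sec:alg}

\subsection{Scheduled gradient descent}
A \emph{schedule} is a sequence $\bP=(\bP_k)_{k\ge0}$ in $\mathcal S$ with $c\bI\preceq\bP_k\preceq\bI$ for some $c>0$. The modified LSGD of \cite{KOW}, with bounded $\sigma(k)\ge0$, is an example. For $\bB\in\mathcal S$ with $\|\bB\|\le1$, let
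\[
\cW(\bP,\bB)=\{\bx^0\in\R^n\colon\text{the iterates \eqref{eq:scheme} for $f_\bB$ converge}\}.
\]
This is a linear space containing the set $\ker\bB$ of critical points. The gradients $\bg^k=\bB\bx^k$ satisfy $\bg^{k+1}=(\bI-\eta\bB\bP_k)\bg^k$, and they tend to zero if $\bx^0\in\cW(\bP,\bB)$. Since $\bP_k\bB\bP_k\preceq\bP_k$, we also have
\begin{equation}\label{eq:descent}
f_\bB(\bx^{k+1})\le f_\bB(\bx^k)-\tfrac12\eta c\|\bg^k\|^2.
\end{equation}

\subsection{Motivation for using several schedules}

\begin{lemma}\label{lem:single}
Let $\bB\in\mathcal S$ be invertible with $\|\bB\|\le1$ and with $p$ positive eigenvalues, and let $\bP$ be any schedule. Then $\bx^0\in\cW(\bP,\bB)$ if and only if $f_\bB(\bx^k)\ge0$ for all $k$. Moreover, $\dim\cW(\bP,\bB)=p$.
\end{lemma}

\begin{proof}
If the iterates converge, their limit is $\bz$ and $f_\bB(\bx^k)$ decreases to $0$. Conversely, if $f_\bB(\bx^k)\ge0$ for all $k$, then \eqref{eq:descent} gives $\bg^k\to\bz$, so $\bx^k\to\bz$. In particular, $\cW(\bP,\bB)$ meets the negative spectral subspace of $\bB$ trivially and has dimension at most $p$.

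The map $\bx^0\mapsto\bx^k$ is invertible because $\eta\|\bP_j\bB\|<1$. Let $E_k$ be the preimage of the positive spectral subspace under this map. For $\bx^0\in E_k$ we have $f_\bB(\bx^j)\ge0$ for all $j\le k$. Any accumulation point of $(E_k)$ in the Grassmannian is therefore a $p$-dimensional subspace of $\cW(\bP,\bB)$.
\end{proof}

For a unit vector $\bu$, put $\bB_\bu=\bI-2\bu\bu^T\in\cB_\gamma$. The canonical saddle of \cite{KOW} is the case $\bu=\be_n$, and the other $\bB_\bu$ are its rotations.

\begin{remark}
Theorem~1 of \cite{KOW} assigns the dimension $\lfloor(n-1)/2\rfloor$ to the attraction region of one eventually constant schedule for $\bB_{\be_n}$. By Lemma~\ref{lem:single} the dimension is $n-1$. The proof in \cite{KOW} uses that a nonzero unstable coefficient stays nonzero when $\sigma$ changes, but the stable components can cancel it in the new eigenbasis. Theorem~\ref{th:periodic} gives a corrected statement.
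\end{remark}

The following picture explains why projective space appears. For $\bB_\bu$, the attraction region of GD is the hyperplane with normal $\bu$. A nearby schedule tilts this normal, and as $\bu$ varies the tilt is a tangent vector field on $\RP^{n-1}$. The hyperplanes of GD and of $m-1$ nearby schedules meet only at $\bz$ when the $m-1$ fields span the tangent space. The gradients of the coordinates of an immersion in $\R^{m-1}$ do this everywhere. The work lies in producing such fields from schedules, and in treating Hessians with several negative eigenvalues.

\subsection{Families of schedules}
The algorithm runs \eqref{eq:scheme} with $m$ schedules $\bP^{(0)},\dots,\bP^{(m-1)}$ from the same starting point.

\begin{definition}\label{def:avoid}
The family \emph{avoids} $\bB$ if $\bigcap_i\cW(\bP^{(i)},\bB)=\ker\bB$. It \emph{strongly avoids} $\bB$ if there is $N$ such that $\bP^{(i)}_k=\bI$ for all $i$ and $k\ge N$, and for every $\bg\ne\bz$ at least one of the vectors
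\[
(\bI-\eta\bB\bP^{(i)}_{N-1})\cdots(\bI-\eta\bB\bP^{(i)}_0)\bg,\qquad i=0,\dots,m-1,
\]
has a nonzero component in the negative spectral subspace of $\bB$.
\end{definition}

GD amplifies such a component geometrically. By \eqref{eq:descent}, strong avoidance therefore gives $f_\bB(\bx^k)\to-\infty$ in at least one run whenever $\bB\bx^0\ne\bz$. In particular, it implies avoidance.

\section{Exactly $\tau(n)$ Schedules Are Needed to Avoid Saddle Points}\label{sec:main}

\subsection{The number $\tau(n)$}
We use three published results. Let $\alpha(j)$ be the number of ones in the binary expansion of $j$.
\begin{enumerate}
\item[(T1)] $\tau(n)$ is the least $m$ for which there is a continuous map $S^{n-1}\times S^{n-1}\to\R^m\setminus\{\bz\}$ that is odd in each variable. This is \cite[Theorem~12]{FTY}, which rests on \cite{AGJ}; there the maps are extended homogeneously to $\R^n\times\R^n$.
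\item[(T2)] $\tau$ is nondecreasing and $n\le\tau(n)\le2n-2$, with $\tau(n)=2n-2$ if $n-1$ is a power of two. Its values for $n=2,\dots,14$ are $2,4,4,8,8,8,8,16,16,17,17,19,23$ \cite[section~6]{FTY}.
\item[(T3)] For $j\ge1$, the space $\RP^{2(j+\alpha(j)-1)}$ does not immerse in $\R^{4j-2\alpha(j)}$ \cite{Davis}.
\end{enumerate}

\begin{lemma}\label{lem:size}
We have $\tau(n)\ge2n+2-6\log_2n$ for $n\ge3$, and $2\tau(n)\ge3n-2$ for $n\ge9$.
\end{lemma}

\begin{proof}
Put $d=n-1$. By (T2) and (T3),
\begin{equation}\label{eq:davis}
\tau(n)\ge4j-2\alpha(j)+2\quad\text{whenever}\quad d\ge2(j+\alpha(j)-1).
\end{equation}
Let $r=\lfloor\log_2d\rfloor$ and $j=\lfloor d/2\rfloor-r+1$. Then $1\le j<2^r$, so $\alpha(j)\le r$, and \eqref{eq:davis} gives $\tau(n)\ge2d-6r+4$. This proves the first claim. It also proves the second, $2\tau(n)\ge3d+1$, if $d\ge12r-7$, which holds for all $d\ge53$ except $d=64$. The remaining cases are covered below. The first four columns come from (T2), and the others from \eqref{eq:davis} with $j=8,10,12,13,16,20,24,32$.
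\[
\begin{array}{l|cccc|cccccccc}
\text{if }d\ge&8&11&12&13&16&22&26&30&32&42&50&64\\
\text{then }\tau(n)\ge&16&17&19&23&32&38&46&48&64&78&94&128\\
\text{enough for }d\le&10&11&12&15&21&25&30&31&42&51&62&85
\end{array}\qedhere
\]
\end{proof}

\subsection{Canonical saddles: the lower bound}
In the next lemma, $\Phi^i_k(\bB,\bx)$ stands for the $k$th iterate of the $i$th run started at $\bx$. The runs may be nonlinear, use the Hessian and exchange information.

\begin{lemma}\label{lem:lower}
For $0\le i<m$ and $k\ge0$, let $\Phi^i_k\colon\{\bB_\bu\colon\bu\in S^{n-1}\}\times S^{n-1}\to\R^n$ be continuous and odd in its second argument, and suppose that $f_\bB(\Phi^i_k(\bB,\bx))$ is nonincreasing in $k$. If $m<\tau(n)$, then there are unit vectors $\bu,\bx$ with $f_{\bB_\bu}(\Phi^i_k(\bB_\bu,\bx))\ge0$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
Let $K_k$ be the set of pairs $(\bu,\bx)$ for which the inequality holds at time $k$ for all $i$. These sets are compact and decreasing. Since $\bB_{-\bu}=\bB_\bu$, the map
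\[
(\bu,\bx)\mapsto\big(\bu^T\Phi^i_k(\bB_\bu,\bx)\big)_{0\le i<m}
\]
is odd in each variable, so it has a zero by (T1). This zero lies in $K_k$, because $f_{\bB_\bu}\ge0$ on $\bu^\perp$. Hence $\bigcap_kK_k\ne\emptyset$.
\end{proof}

\subsection{General quadratic functions: the construction}
For $\bB\in\cB_\gamma$, define the normalized negative part
\[
\bSig(\bB)=\frac{|\bB|-\bB}{\tr(|\bB|-\bB)}\in\mathcal D.
\]
It depends continuously on $\bB$, and its range is the negative spectral subspace. The rank-one elements of $\mathcal D$ form a copy of $\RP^{n-1}$. We first turn an immersion of this copy into data on all of $\mathcal D$.

\begin{lemma}\label{lem:fields}
Let $m=\tau(n)$. There are continuous maps $\bC_1,\dots,\bC_{m-1}\colon\mathcal D\to\R^{n\times n}$ such that
\begin{equation}\label{eq:fields}
\bSig\in\mathcal D,\quad\bg\ne\bz,\quad\bSig\bg=\bz\quad\Longrightarrow\quad\bSig\,\bC_i(\bSig)\bg\ne\bz\ \text{ for some }i.
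\end{equation}
\end{lemma}

\begin{proof}
If $n\le8$, then $m\in\{2,4,8\}$. Identify $\R^m$ with the complex numbers, quaternions or octonions, and let $\bC_i$ be the upper left $n\times n$ block of multiplication by the $i$th imaginary unit. A nonzero element and its products with these units form a basis of $\R^m$. Hence $\bg,\bC_1\bg,\dots,\bC_{m-1}\bg$ span $\R^n$, and \eqref{eq:fields} follows.

Let $n\ge9$. Take an immersion $(\phi_1,\dots,\phi_{m-1})$ of $\{\bu\bu^T\colon\|\bu\|=1\}$, extend each $\phi_i$ smoothly to $\mathcal S$, and let $\nabla\phi_i\in\mathcal S$ be its gradient for the trace inner product. We set
\[
\bC_i(\bSig)=\nabla\phi_i(\bSig)+\bE_i
\]
with constant matrices $\bE_i\in\R^{n\times n}$ to be chosen. The tangent vectors at $\bu\bu^T$ are $\bu\bg^T+\bg\bu^T$ with $\bg\perp\bu$, and the derivative of $\phi_i$ in this direction is $2\bu^T\nabla\phi_i\,\bg$. Thus \eqref{eq:fields} holds for $\bSig$ of rank one when all $\bE_i$ vanish. By compactness it still does when the $\bE_i$ are small.

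For rank $n$ there is nothing to prove, so let $2\le p\le n-1$. The pairs $(\bSig,\bg)$, with $\bSig\in\mathcal D$ of rank $p$ and $\bg$ a unit vector in $\ker\bSig$, form a smooth manifold of dimension
\[
d_p=\Big(pn-\tbinom p2-1\Big)+(n-p-1).
\]
For each pair, the tuples $(\bE_i)$ violating \eqref{eq:fields} form an affine space of codimension $p(m-1)$, which depends smoothly on the pair. By $m\ge n$ and Lemma~\ref{lem:size},
\[
p(m-1)-d_p=p(m-n)+\tbinom p2-n+2\ge2m-3n+3>0.
\]
The union of these affine spaces is therefore a smooth image of a manifold of dimension less than $n^2(m-1)$, and has measure zero. We choose a small tuple outside these finitely many null sets.
\end{proof}

The next two lemmas realize the $\bC_i$ by schedules. We regard $\bB$ as the unknown parameter of a control system. The use of Lie brackets and polynomial approximation for this purpose comes from ensemble control \cite{ABS,LK}, and the maximal rank argument below is standard in discrete-time accessibility theory \cite{JS}.

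For $\by\in\R^n$, put $b_\by(\bB)=\by^T\bB\by$ and $\bZ_\by(\bB)=\bB\by\by^T$. Let $\mathfrak g$ be the real Lie algebra of matrix-valued polynomials in $\bB\in\mathcal S$ generated, under the pointwise commutator, by
\[
\bZ_\by^{\,j+1}=b_\by^j\bZ_\by,\qquad j\ge0,\quad\by\in\R^n.
\]
The generators are homogeneous of positive degree, so $\mathfrak g$ contains the homogeneous parts of its elements. Let $\overline{\mathfrak g}$ be its closure under uniform convergence on $\cB_\gamma$.

\begin{lemma}\label{lem:dense}
For every continuous $\bC\colon\mathcal D\to\R^{n\times n}$, the function
\begin{equation}\label{eq:X}
\bX(\bB)=\bSig^2\bC(\bSig)-\bSig\,\bC(\bSig)\bSig,\qquad\bSig=\bSig(\bB),
\end{equation}
belongs to $\overline{\mathfrak g}$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the linear span of the functions
\begin{equation}\label{eq:module}
q(\bB)\,\ad_{\bZ_{\by_1}}\cdots\ad_{\bZ_{\by_l}}(\bB\bS),
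\end{equation}
where $q$ is a scalar polynomial, $\bS\in\mathcal S$, and $\by_1\by_1^T,\dots,\by_l\by_l^T$ span $\mathcal S$. We claim that $\mathcal M\subset\mathfrak g$. First, $\bB\bS$ is a linear combination of functions $\bZ_\by$. Second, $q$ is a linear combination of monomials $\prod_jb_{\by_j}^{a_j}$, and in \eqref{eq:module} each factor $b_{\by_j}^{a_j}$ can be absorbed into $\bZ_{\by_j}$, giving a generator. This proves the claim.

Fix $\bB\in\cB_\gamma$, and let $\mathcal M(\bB)\subset\R^{n\times n}$ be the subspace of values at $\bB$. Let $\bu$ be a unit eigenvector of $\bB$ with eigenvalue $\lambda<0$, let $\bh\perp\bu$, and put $\bS=\bu\bh^T+\bh\bu^T$. For $l\ge\dim\mathcal S$, the admissible tuples $(\by_1,\dots,\by_l)$ are dense. Letting all $\by_j$ tend to $\bu$, we see that $\mathcal M(\bB)$ contains
\[
\bY_l=(\ad_{\lambda\bu\bu^T})^l(\bB\bS)=\lambda^{l+1}\bu\bh^T+(-\lambda)^l\bB\bh\bu^T.
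\]
It therefore contains $\bY_{l+1}+\lambda\bY_l=2\lambda^{l+2}\bu\bh^T$.

Now take an orthonormal eigenbasis $(\bu_a)$ of $\bB$, with $\bSig\bu_a=s_a\bu_a$. Then
\[
\bu_a^T\bX(\bB)\bu_b=s_a(s_a-s_b)\,\bu_a^T\bC(\bSig)\bu_b.
\]
This vanishes unless $a\ne b$ and $\bu_a$ belongs to a negative eigenvalue. Hence $\bX(\bB)\in\mathcal M(\bB)$.

Given $\kappa>0$, each point of $\cB_\gamma$ thus has a neighborhood on which some element of $\mathcal M$ is within $\kappa$ of $\bX$. A finite partition of unity combines these elements into a function within $\kappa$ of $\bX$ on $\cB_\gamma$. Approximating the partition functions by polynomials, we obtain an element of $\mathcal M$ within $2\kappa$ of $\bX$.
\end{proof}

A \emph{word} is a tuple $w=(\bR_1,\dots,\bR_N)$ of positive definite matrices in $\mathcal S$, called its letters. We write
\[
\bT_w(\bB)=(\bI-\bB\bR_N)\cdots(\bI-\bB\bR_1).
\]

\begin{lemma}\label{lem:words}
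Let $\bX_1,\dots,\bX_{m-1}\in\overline{\mathfrak g}$ and $\kappa>0$. There are $\epsilon>0$ and words $w_0,\dots,w_{m-1}$ of equal length, with all letters $\preceq\eta\bI$, such that on $\cB_\gamma$
\[
\|\bT_{w_0}-\bI\|+\sum_{i=1}^{m-1}\big\|\epsilon^{-1}(\bT_{w_i}-\bT_{w_0})-\bX_i\big\|<\kappa.
\]
\end{lemma}

\begin{proof}
We may assume that the $\bX_i$ lie in $\mathfrak g$ and have degree at most $D$. For a word $w$ and a tuple $s$ in $\mathcal S$ of the same length, define
\[
\bY_{w,s}=\bT_w^{-1}\,\frac{d}{d\epsilon}\bT_{w+\epsilon s}\Big|_{\epsilon=0}.
\]
This is linear in $s$ and analytic near $\bB=0$.

\emph{Step 1: one word realizes all variations up to degree $D$.} We work in the finite-dimensional algebra of matrix-valued power series in $\bB$ modulo terms of degree greater than $D$, where every $\bT_w$ is invertible. Let $V_w$ be the space of all $\bY_{w,s}$, and let $V$ be the sum of the $V_w$ over all words. The product rule gives, for a concatenation $ww'$,
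\begin{equation}\label{eq:concat}
V_{ww'}=V_w+\bT_w^{-1}V_{w'}\bT_w.
\end{equation}
Hence $\bT_w^{-1}V\bT_w\subset V$, and equality holds by dimension. Choose a word $w_*$ for which $\dim V_{w_*}$ is maximal. Then \eqref{eq:concat} forces $\bT_{w_*}^{-1}V_{w'}\bT_{w_*}\subset V_{w_*}$ for all $w'$, and so $V_{w_*}=V$.

\emph{Step 2: $V$ contains the truncation of $\mathfrak g$.} For small $|\epsilon|$ the tuple $w+\epsilon s$ is a word, so conjugation by $\bT_w^{-1}\bT_{w+\epsilon s}$ preserves $V$. Differentiating at $\epsilon=0$ shows that $\ad_{\bY_{w,s}}V\subset V$. Thus $V$ is a Lie algebra. Words with one letter show that $V$ contains
\[
(\bI-\bB\bR)^{-1}\bB\bS=\sum_{j=0}^{D-1}(\bB\bR)^j\bB\bS
\]
for all $\bR\succ0$ and $\bS\in\mathcal S$. The right side is polynomial in $\bR$, so it lies in $V$ for every $\bR\in\mathcal S$. Take $\bR=t\by\by^T$ and $\bS=\by\by^T$. The coefficients of the powers of $t$ are the generators of $\mathfrak g$ of degree at most $D$, and the other generators truncate to zero.

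\emph{Step 3: rescaling.} Write $\bX_i=\sum_{l=1}^D\bX_{i,l}$ with $\bX_{i,l}\in\mathfrak g$ homogeneous of degree $l$. By Steps 1 and 2, there are tuples $s_{i,l}$ with
\[
\bY_{w_*,s_{i,l}}(\bB)=\bX_{i,l}(\bB)+O(\|\bB\|^{D+1})\qquad\text{as }\bB\to0.
\]
For $\delta>0$, set $s_i=\sum_l\delta^{-l}s_{i,l}$, $w_0=\delta w_*$ and $w_i=\delta(w_*+\epsilon s_i)$. Since $\bT_{\delta w}(\bB)=\bT_w(\delta\bB)$, we have $\bT_{w_0}=\bI+O(\delta)$ and
\[
\lim_{\epsilon\to0}\frac{\bT_{w_i}(\bB)-\bT_{w_0}(\bB)}{\epsilon}
=\bT_{w_0}(\bB)\sum_{l=1}^D\delta^{-l}\bY_{w_*,s_{i,l}}(\delta\bB)=\bX_i(\bB)+O(\delta).
\]
The limit and the error terms are uniform for $\|\bB\|\le1$. Choose first $\delta$ and then $\epsilon$ sufficiently small. All letters are then positive definite and at most $\eta\bI$, and the estimate holds.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For all $n\ge2$ and $\eta,\gamma\in(0,1)$, the least size of a family of schedules that avoids every $\bB\in\cB_\gamma$ is $\tau(n)$. More precisely:
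\begin{enumerate}
\item[(a)] For every family of fewer than $\tau(n)$ schedules, there are a canonical saddle $\bB_\bu$ and a point $\bx^0\ne\bz$ from which all runs converge to $\bz$.
\item[(b)] There is a family of $\tau(n)$ schedules that strongly avoids every $\bB\in\cB_\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The iterates of a schedule are polynomial in $\bB$ and linear in $\bx^0$. Part (a) thus follows from \eqref{eq:descent} and Lemmas~\ref{lem:lower} and~\ref{lem:single}.

For (b), let $m=\tau(n)$, take the maps $\bC_i$ of Lemma~\ref{lem:fields}, and define $\bX_i\in\overline{\mathfrak g}$ from $\bC_i$ by \eqref{eq:X}. Write $\bSig=\bSig(\bB)$. If $\bg\ne\bz$ and $\bSig\bg=\bz$, then $\bSig\bX_i(\bB)\bg=\bSig^3\bC_i(\bSig)\bg$. This is nonzero for some $i$, by \eqref{eq:fields} and $\ker\bSig^3=\ker\bSig$. By compactness there is $\kappa>0$ such that
\begin{equation}\label{eq:coercive}
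\|\bSig\bg\|+\sum_{i=1}^{m-1}\|\bSig\bX_i(\bB)\bg\|\ge\kappa\|\bg\|\qquad\text{for all }\bB\in\cB_\gamma,\ \bg\in\R^n.
\end{equation}
Apply Lemma~\ref{lem:words} with this $\kappa$. Let the $i$th schedule consist of the letters of $w_i$ divided by $\eta$, followed by $\bI,\bI,\dots$. The vectors in Definition~\ref{def:avoid} are then $\bT_{w_i}(\bB)\bg$.

Suppose that $\bg\ne\bz$ and $\bSig\bT_{w_i}\bg=\bz$ for all $i$. Then
\[
\bSig\bg=\bSig(\bI-\bT_{w_0})\bg,\qquad
\bSig\bX_i\bg=\bSig\big(\bX_i-\epsilon^{-1}(\bT_{w_i}-\bT_{w_0})\big)\bg.
\]
As $\|\bSig\|\le1$, the left side of \eqref{eq:coercive} is less than $\kappa\|\bg\|$, a contradiction.
\end{proof}

Together with (T2) and Lemma~\ref{lem:size}, the theorem has the following consequences.
\begin{itemize}
\item The number of runs is $2n-O(\log n)$, and it is $2n-2$ when $n-1$ is a power of two.
\item The bound $n$ from counting hyperplanes is attained exactly for $n=2,4,8$. Eight runs suffice in $\R^8$, while sixteen are needed in $\R^9$.
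\item An optimal family can agree with GD after finitely many steps. By Lemma~\ref{lem:lower}, continuous odd descent methods cannot do better, even if they know the Hessian.
\end{itemize}

\subsection{Extension to smooth functions}
Strong avoidance persists near a saddle point of a nonquadratic function, even a degenerate or non-isolated one.

\begin{corollary}\label{cor:smooth}
Let $f$ be $C^2$, and let $\bx^*$ be a critical point with $\bB=\nabla^2f(\bx^*)\in\cB_\gamma$. Suppose that a family of schedules strongly avoids $\bB$. Then there is a ball $U$ centered at $\bx^*$ such that, for every $\bx^0\in U$ with $\nabla f(\bx^0)\ne\bz$, at least one run leaves $U$.
\end{corollary}

\begin{proof}
Choose $U$ so that $\|\nabla^2f-\bB\|\le\epsilon$ on $U$, and suppose that all runs stay in $U$. Along each run, $\bg^k=\nabla f(\bx^k)$ satisfies $\bg^{k+1}=(\bI-\eta\mathbf H_k\bP_k)\bg^k$, where $\mathbf H_k$ is the mean of the Hessian on the segment from $\bx^k$ to $\bx^{k+1}$. Thus $\|\mathbf H_k-\bB\|\le\epsilon$.

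Let $\bPi$ be the orthogonal projection onto the negative spectral subspace of $\bB$, and let $-\mu$ be the negative eigenvalue closest to zero. Put $a_k=\|\bPi\bg^k\|$ and $b_k=\|(\bI-\bPi)\bg^k\|$. By strong avoidance and compactness of the unit sphere, there is $\kappa>0$ such that, for all small $\epsilon$ and all $\bg^0\ne\bz$, some run has $a_N>\kappa b_N$. For $k\ge N$,
\[
a_{k+1}\ge(1+\eta\mu)a_k-\epsilon(a_k+b_k),\qquad b_{k+1}\le b_k+\epsilon(a_k+b_k).
\]
If $\epsilon(1+\kappa)(1+\kappa^{-1})\le\eta\mu/2$, induction gives $a_{k+1}-\kappa b_{k+1}\ge(1+\eta\mu/2)(a_k-\kappa b_k)>0$. The gradients are then unbounded, which is impossible in $U$.
\end{proof}

\section{Constant Preconditioners}\label{sec:constant}

We now require that $\bP^{(i)}_k$ does not depend on $k$, as in the original LSGD.

\begin{definition}
Matrices $\bQ_0,\dots,\bQ_{m-1}\in\mathcal S$ \emph{do phase retrieval} if the numbers $\bx^T\bQ_i\bx$ determine every $\bx\in\R^n$ up to sign. Following \cite{Frick}, we write $p_+(n)$ for the least size of such a family of positive semidefinite matrices.
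\end{definition}

By polarization, phase retrieval fails exactly when there are nonzero $\bu,\bh$ with $\bu^T\bQ_i\bh=0$ for all $i$. It is an open condition \cite[Theorems~2.1 and~2.3]{WX}, so the matrices may be taken positive definite.

\begin{theorem}\label{th:constant}
The least size of a family of constant schedules that avoids every $\bB\in\cB_\gamma$ is $p_+(n)$.
\end{theorem}

\begin{proof}
Given fewer than $p_+(n)$ constant preconditioners $\bP^{(i)}$, choose unit vectors $\bu,\bh$ with $\bu^T\bP^{(i)}\bh=0$ for all $i$. They are linearly independent because $\bP^{(i)}\succ0$. Let $\bB=(1-\gamma)\bh\bh^T-\bu\bu^T\in\cB_\gamma$, and choose $\bx^0$ with $\bu^T\bx^0=0$ and $\bh^T\bx^0=1$, so that $\bB\bx^0\ne\bz$. In the $i$th run, induction gives
\[
\bu^T\bx^k=0,\qquad\bh^T\bx^k=\big(1-\eta(1-\gamma)\bh^T\bP^{(i)}\bh\big)^k.
\]
The steps decay geometrically, so all runs converge and the family does not avoid $\bB$.

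Conversely, let $\bQ_0,\dots,\bQ_{m-1}\succ0$ do phase retrieval, with $m=p_+(n)$. After a congruence we may assume $\bQ_0=\bI$. We claim that $\bI$ and $\bI-\epsilon\bQ_i$, $1\le i<m$, avoid every $\bB\in\cB_\gamma$ when $\epsilon>0$ is small. Otherwise there are $\epsilon_j\to0$, matrices $\bB_j\in\cB_\gamma$ and unit initial gradients $\bg_j$ for which all runs converge. Passing to a subsequence, we may assume $\bB_j\to\bB$ and $\bg_j\to\bg$.

Let $\bB\bu=\lambda\bu$ with $\lambda<0$ and $\bu\ne\bz$. Let $\Gamma$ be a circle about $\lambda$ in the open left half-plane, with all other eigenvalues of $\bB$ outside it. The spectral projection
\[
\bPi(\mathbf M)=\frac1{2\pi\mathrm i}\oint_\Gamma(z\bI-\mathbf M)^{-1}\,dz
\]
is analytic for $\mathbf M$ near $\bB$. Since $|1-\eta z|>1$ inside $\Gamma$, convergence of the runs implies
\[
\bPi(\bB_j)\bg_j=\bPi(\bB_j-\epsilon_j\bB_j\bQ_i)\bg_j=\bz.
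\]
Taking limits of the first expression and of the difference quotient, we obtain
\[
\bPi(\bB)\bg=\bz,\qquad\oint_\Gamma(z\bI-\bB)^{-1}\bB\bQ_i(z\bI-\bB)^{-1}\bg\,dz=\bz\quad(1\le i<m).
\]
By the first identity, $(z\bI-\bB)^{-1}\bg$ extends holomorphically to $z=\lambda$, where its value $\bh$ is nonzero and orthogonal to $\bu$. Multiplying the second identity by $\bu^T$ and taking the residue gives $\lambda\bu^T\bQ_i\bh=0$. Since also $\bu^T\bQ_0\bh=0$, this contradicts phase retrieval.
\end{proof}

With $\bQ_0=\bI$, the map $\pm\bu\mapsto(\bu^T\bQ_i\bu)_{1\le i<m}$ embeds $\RP^{n-1}$ in $\R^{m-1}$, a construction that goes back to Hopf \cite{Hopf}. In particular $p_+(n)\ge n+1$. It is also known that $p_+(n)\le2n-1$, with equality for $n=2^r+1$, and that $p_+(4)=6$ \cite{WX}. Time dependence therefore saves runs in infinitely many dimensions:
\begin{center}
\begin{tabular}{lcccc}
\toprule
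dimension $n$&$2$&$4$&$8$&$2^r+1$\\
\midrule
time-dependent schedules&$2$&$4$&$8$&$2n-2$\\
constant schedules&$3$&$6$&$\ge9$&$2n-1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Examples}\label{sec:examples}

\subsection{Example 1: periodic smoothing}
Let $n\ge3$, read indices modulo $n$, and let $\bA_\sigma=\bI-\sigma\bL$ with $(\bL\bx)_l=x_{l-1}-2x_l+x_{l+1}$. The space of odd vectors, $\cW_{\rm odd}=\{\bx\colon x_{-l}=-x_l\text{ for all }l\}$, has dimension $\lfloor(n-1)/2\rfloor$. It is spanned by the sine eigenvectors identified in \cite{KOW}.

\begin{theorem}\label{th:periodic}
For $\bB=\bB_{\be_n}$, the attraction regions of all schedules $\bP_k=\bA_{\sigma(k)}^{-1}$ with bounded $\sigma(k)\ge0$ intersect exactly in $\cW_{\rm odd}$. The least number of such schedules with this intersection is $\lfloor n/2\rfloor+1$.
\end{theorem}

\begin{proof}
The space $\cW_{\rm odd}$ is invariant under $\bL$, and $\bB$ is the identity on it. By Lemma~\ref{lem:single}, every attraction region is a hyperplane containing $\cW_{\rm odd}$. Its codimension is $q+1$ with $q=\lfloor n/2\rfloor$, so at least $q+1$ schedules are needed.

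Take $q+1$ distinct values of $\sigma$, and let each run use its value in the first step and $\sigma=0$ afterwards. A run converges exactly when $x^1_n=0$. Let $0=\mu_0<\dots<\mu_q$ be the distinct eigenvalues of $-\bL$, with spectral projections $\bPi_j$. With $\bg=\bB\bx^0$ and $c_j=\be_n^T\bPi_j\bg$, we have
\[
-x_n^1=\be_n^T(\bI+\eta\bA_\sigma^{-1})\bg=\sum_{j=0}^qc_j\Big(1+\frac\eta{1+\sigma\mu_j}\Big).
\]
This rational function of $\sigma$ has a numerator of degree at most $q$, so it vanishes identically if all runs converge. Its residues then give $c_1=\dots=c_q=0$, and hence $c_0=0$. The vector $\bPi_j\be_n$ is a nonzero multiple of $(\cos(2\pi jl/n))_l$, and these vectors span $\cW_{\rm odd}^\perp$. Thus $\bg$ is odd, and so is $\bx^0=\bB\bg$.
\end{proof}

\subsection{Example 2: a change of boundary conditions}
The obstruction in Example 1 disappears if three entries of $\bA_\sigma$ are changed. Write $\sigma=\rho/(1-\rho)^2$ with $\rho\in[0,1)$. Let $\mathbf N$ be the shift with $\mathbf N\be_l=\be_{l+1}$ for $l<n$ and $\mathbf N\be_n=\bz$, and set
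\[
\bA^+_\sigma=\frac{(\bI-\rho\mathbf N)^T(\bI-\rho\mathbf N)}{(1-\rho)^2}=
\begin{bmatrix}
1+2\sigma&-\sigma&&\\
-\sigma&\ddots&\ddots&\\
&\ddots&1+2\sigma&-\sigma\\
&&-\sigma&1+2\sigma-\rho\sigma
\end{bmatrix}.
\]
Since $\|\mathbf N\|=1$, we have $\bA_\sigma^+\succeq\bI$. The matrix is tridiagonal, so its inverse can be applied in $O(n)$ operations.

\begin{theorem}\label{th:halfline}
Let $0=\sigma_0<\sigma_1<\dots<\sigma_{2n-2}$. The $2n-1$ schedules $\big((\bA^+_{\sigma_i})^{-1},\bI,\bI,\dots\big)$ strongly avoid every $\bB\in\bigcup_{\gamma>0}\cB_\gamma$.
\end{theorem}

\begin{proof}
Let $\bB\bu=\lambda\bu$ with $\lambda<0$ and $\bu\ne\bz$. If strong avoidance fails for some $\bg\ne\bz$, then
\[
\bu^T\bg-\eta\lambda\,\bu^T(\bA^+_{\sigma_i})^{-1}\bg=0\qquad\text{for all }i.
\]
The case $i=0$ gives $\bu^T\bg=0$, and so $\bu^T(\bA^+_{\sigma_i})^{-1}\bg=0$ for all $i$. On the other hand, the factorization of $\bA^+_\sigma$ yields
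\[
\frac{\bu^T(\bA^+_\sigma)^{-1}\bg}{(1-\rho)^2}=\sum_{l=1}^n\Big(\sum_{j\ge l}u_j\rho^{j-l}\Big)\Big(\sum_{j\ge l}g_j\rho^{j-l}\Big).
\]
If $u_a$ and $g_b$ are the last nonzero entries of $\bu$ and $\bg$, this polynomial in $\rho$ has leading term $u_ag_b\rho^{a+b-2}$. It is nonzero of degree at most $2n-2$, so it cannot have $2n-1$ zeros.
\end{proof}

By Theorem~\ref{th:main} and Lemma~\ref{lem:size}, this family exceeds the optimum by fewer than $6\log_2n$ runs, and by exactly one when $n-1$ is a power of two. Corollary~\ref{cor:smooth} applies to it for every $\gamma$.

\section{Concluding Remarks}

A schedule of preconditioners moves the attraction region of a nondegenerate quadratic saddle but does not change its dimension. We determined how many schedules are needed to leave only critical points in the intersection of their regions. The answer is given by immersions of projective space in general, and by phase retrieval for constant schedules.

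The optimal families of Theorem~\ref{th:main} use general positive definite matrices and depend on $\gamma$. Their construction is an existence proof and gives no useful bound on the escape time. For nonquadratic functions our guarantee is local. The lower bound relies on oddness and on the common starting point: $n+1$ runs of GD from the vertices of a simplex cannot all start in one hyperplane. We leave open whether $\tau(n)$ schedules can serve all $\gamma>0$ at once, and whether they can be chosen with tridiagonal inverses.

\end{document}
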